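\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Short proofs of the free-energy bounds\\ for hierarchical spin models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Castellana, Barra and Guerra obtained a non-mean-field lower bound for the free energy of Dyson's hierarchical ferromagnet by combining a two-parameter interpolation, a recursion over the hierarchical levels and Griffiths' correlation inequality. We show that the same bound follows, for every system size and every trial magnetization, from one application of Jensen's inequality to independent spins. This is the classical variational argument, and it needs none of the three ingredients above. We also give short proofs of their results on the hierarchical Edwards-Anderson model with Gaussian couplings and fields: the existence and self-averaging of the limiting free energy for decay exponent $\sigma>1/2$, and the replica-symmetry-breaking upper bound. The latter is derived from a single interpolation of Guerra's type, and comes with an additional correction that is negative at every finite temperature.
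\end{abstract}

\section{Introduction}

Hierarchical lattices are among the simplest settings in which spin-spin interactions decay with distance. Dyson's hierarchical model (DHM) was devised to study long-range ferromagnets \cite{dyson}. Its disordered counterpart, the hierarchical Edwards-Anderson model (HEA) \cite{fjp}, is a testing ground for replica symmetry breaking (RSB) outside mean-field (MF) theory; see \cite{fprt} for recent progress.

Castellana, Barra and Guerra \cite{cbg} proved free-energy bounds for both models. For the HEA, they established the thermodynamic limit and carried over Guerra's RSB bound \cite{guerra}. Their main result \cite[Theorem 5]{cbg} is a non-mean-field (NMF) bound for DHM. Its proof removes one level at a time by interpolation, and a second parameter passes the magnetization fluctuations of each block down to its two halves. The sign of the remainder is fixed by the symmetry of the lattice and by Griffiths' inequality \cite{griffiths}. The later treatment in \cite{agliari} follows the same scheme, and we know of no other derivation of this theorem in the literature.

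In this paper we prove the NMF bound in a few lines (Theorem \ref{thm:nmf}). The tool is old: comparing a system with independent spins through Jensen's inequality is the Gibbs-Bogoliubov, or naive MF, method, stated for general Ising models in, e.g., \cite[Appendix C]{bm}. Our observation is that this method gives exactly the NMF bound. With a suitable trial field it does so directly, with no entropy function or self-consistency equation, and the hierarchy enters only through the sum of the couplings of one spin. The MF bound \cite[Theorem 4]{cbg} is then a consequence.

We also give self-contained proofs of the three theorems of \cite{cbg} on the HEA. For the RSB bound, the interpolation and the integration by parts are Guerra's \cite{guerra}, and comparing a whole spatial model with MF theory in one step goes back to work on Kac models \cite{gt,ft}. We organize the computation by conditional averages under one tilted measure, a device used in continuous time in, e.g., \cite{mmp}. The last step is a matrix inequality that sharpens the bound of \cite{cbg} at no extra cost. A reader interested only in the main result can go directly to Section \ref{sec:dhm}, which uses nothing from Section \ref{sec:hea} but the notation of its first paragraph.

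\section{Hierarchical Edwards-Anderson Model}\label{sec:hea}

Both models have $N\equiv 2^{k+1}$ spins $S_i=\pm1$, where $k\geq0$, an inverse temperature $\beta\geq0$ and a real decay exponent $\sigma$. For $l=1,\ldots,k+1$, split $\{1,\ldots,N\}$ into consecutive intervals of length $2^l$, the \emph{blocks} of level $l$. Sums over $B$ run over the blocks of all these levels, and we set
\begin{equation}\label{eq:AD}
A\equiv\sum_{l=1}^{k+1}2^{l(1-2\sigma)},\qquad D\equiv\sum_{l=1}^{k+1}2^{-2l\sigma}.
\end{equation}

Written out level by level, the recursive definition in \cite{cbg} becomes the following

\begin{defn}
The HEA has Hamiltonian
\[
H_{k+1}[\vec S]=-\sum_B|B|^{-\sigma}\sum_{i<j\in B}J^B_{ij}S_iS_j,
\]
where the $J^B_{ij}$ are independent standard Gaussian variables.
\end{defn}

Let $h$ be a Gaussian variable, possibly constant, and let $h_1,\ldots,h_N$ be copies of $h$, independent of each other and of the couplings. The sample and quenched free energies are
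\[
F_{k+1}\equiv\frac1N\log\sum_{\vec S}\exp\Big(-\beta H_{k+1}[\vec S]+\sum_i h_iS_i\Big),
\qquad f_{k+1}\equiv\E[F_{k+1}].
\]
Two standard estimates give Theorems 1 and 2 of \cite{cbg}, which we state together.

\begin{thm}[Thermodynamic limit]\label{thm:limit}
If $\sigma>1/2$, then $f_{k+1}$ has a finite limit $f$ as $k\to\infty$, and $F_{k+1}\to f$ with probability one.
\end{thm}

\begin{proof}
Let $V$ be the contribution of the largest block to $-\beta H_{k+1}$, and let $\omega$ be the Boltzmann average with $V$ removed. Without $V$ the two halves decouple, so $N(f_{k+1}-f_k)=\E\log\omega(e^V)$. Since $V$ is centered Gaussian and independent of $\omega$, Jensen's inequality gives
\[
0=\E\,\omega(V)\leq N(f_{k+1}-f_k)\leq\log\E\,\omega(e^V)=\frac{\beta^2}{4}N^{1-2\sigma}(N-1).
\]
For $\sigma>1/2$ the increments $f_{k+1}-f_k$ are thus summable.

Next we use the Gaussian Poincar\'e inequality: $\Var G\leq\E|\nabla G|^2$ for a smooth Lipschitz function $G$ of independent standard Gaussians. As $|S_i|=1$, it gives $\Var F_{k+1}\leq(\beta^2A/2+\Var h)/N$. Since $A$ is bounded in $k$, we get $\E\sum_k(F_{k+1}-f_{k+1})^2<\infty$, and so $F_{k+1}-f_{k+1}\to0$ with probability one.
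\end{proof}

We now turn to the RSB bound. By interpolating on all levels at once, we obtain the following

\begin{thm}[RSB bound]\label{thm:rsb}
Let $0=q_0\leq q_1\leq\cdots\leq q_K=1$ and $0=m_0<m_1\leq\cdots\leq m_{K+1}=1$, and put $w_a\equiv m_{a+1}-m_a$. Let $z_1,\ldots,z_K$ be standard Gaussians, independent of each other and of $h$, and define
\[
Z_K\equiv\cosh\Big(h+\beta\sqrt A\sum_{a=1}^K\sqrt{q_a-q_{a-1}}\,z_a\Big),
\qquad Z_{a-1}^{m_a}\equiv\E_a[Z_a^{m_a}],
\]
where $\E_a$ integrates over $z_a$. Then
\begin{equation}\label{eq:rsb}
\begin{split}
f_{k+1}\leq{}&\log2+\E[\log Z_0]+\frac{\beta^2A}{4}\Big(\sum_{a=1}^Kw_aq_a^2-1\Big)\\
&-\frac{\beta^2D}{4}\sum_{a=0}^Kw_a(1-q_a)^2.
\end{split}
\end{equation}
\end{thm}

\begin{proof}
Take independent copies $z_{a,i}$ of $z_a$, one for each site. We call $\{z_{a,i}\}_i$ the variables of \emph{stage} $a$, and let $\E_a$ integrate over them. The couplings and the $h_i$ form stage $0$. For $0\leq t\leq1$ set
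\begin{gather*}
U\equiv-\beta\sqrt t\,H_{k+1}[\vec S]+\sum_i\Big(h_i+\beta\sqrt{(1-t)A}\sum_{a=1}^K\sqrt{q_a-q_{a-1}}\,z_{a,i}\Big)S_i,\\
X_K\equiv\log\sum_{\vec S}e^U,\qquad X_{a-1}\equiv\frac1{m_a}\log\E_a\big[e^{m_aX_a}\big],\qquad\phi(t)\equiv\frac1N\E[X_0].
\end{gather*}
Then $\phi(1)=f_{k+1}$. At $t=0$ the sites decouple, so $\phi(0)=\log2+\E[\log Z_0]$. The functions $U$ and $X_a$ grow at most linearly in the Gaussian variables, uniformly in $t$, and so do their first derivatives, locally uniformly for $0<t<1$. Hence $\phi$ is continuous on $[0,1]$, the operations below are justified, and it suffices to bound $\phi'$ on $(0,1)$.

Consider the average $\langle\cdot\rangle\equiv\E\sum_{\vec S}W\,(\cdot)$ with weight
\begin{equation}\label{eq:W}
W\equiv e^{U-X_K}\prod_{a=1}^Ke^{m_a(X_a-X_{a-1})}=\exp\Big(U-\sum_{a=0}^Kw_aX_a\Big).
\end{equation}
Each factor is a normalized conditional density: $e^{m_a(X_a-X_{a-1})}$ for stage $a$ given the earlier stages, and $e^{U-X_K}$ for $\vec S$ given all stages. Let $\omega_a$ be the conditional average under $\langle\cdot\rangle$ given the stages $0,\ldots,a$. Differentiating the recursion from $a=K$ downwards gives
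\begin{equation}\label{eq:dX}
\partial X_a=\omega_a(\partial U),
\end{equation}
where $\partial$ is the derivative in $t$ or in any variable of stage at most $a$. On later stages $X_a$ does not depend.

In particular, $N\phi'=\langle\partial_tU\rangle$. The $t$-dependent part of $U$ is a sum of terms $\lambda(t)\,g\,O$, where $g$ is a standard Gaussian of some stage $b$, and $O$ is $S_iS_j$ or $S_i$. By Eqs.~(\ref{eq:W}) and (\ref{eq:dX}), $\partial_gW=\lambda\,[O-\sum_{a\geq b}w_a\omega_a(O)]\,W$. Integrating by parts in $g$, we see that such a term contributes
\[
\lambda'\langle gO\rangle=\frac{(\lambda^2)'}{2}\Big(1-\sum_{a\geq b}w_a\big\langle\omega_a(O)^2\big\rangle\Big).
\]
For $g=J^B_{ij}$ we have $b=0$ and $(\lambda^2)'=\beta^2|B|^{-2\sigma}$, while for $g=z_{b,i}$ we have $(\lambda^2)'=-\beta^2A(q_b-q_{b-1})$. We add these contributions, using $\sum_{a=0}^Kw_a=1$ and then $A=\sum_{B\ni i}|B|^{1-2\sigma}$:
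\begin{align}
N\phi'&=\frac{\beta^2}{2}\sum_{a=0}^Kw_a\Big\langle\sum_B|B|^{-2\sigma}\sum_{i<j\in B}\big[1-\omega_a(S_iS_j)^2\big]
-A\sum_i\big[1-q_a\omega_a(S_i)^2\big]\Big\rangle\nonumber\\
&=\frac{\beta^2}{4}\sum_{a=0}^Kw_a\sum_B|B|^{-2\sigma}\Big\langle2|B|q_a|M|^2-\|Q\|^2-|B|^2\Big\rangle.\label{eq:dphi}
\end{align}
Here, for given $a$ and $B$, we write $M\equiv(\omega_a(S_i))_{i\in B}$, $Q\equiv(\omega_a(S_iS_j))_{i,j\in B}$ and $\|Q\|^2\equiv\sum_{i,j}Q_{ij}^2$.

Put $n=|B|$ and $q=q_a$, and choose a unit vector $u$ with $u\cdot M=|M|$. Then $u^TQu=\omega_a\big((\sum_{i\in B}u_iS_i)^2\big)\geq|M|^2$. Since $Q$ has trace $n$,
\[
0\leq\big\|Q-(1-q)I-nq\,uu^T\big\|^2=\|Q\|^2-2nq\,u^TQu+n^2q^2-n(1-q)^2.
\]
The average in Eq.~(\ref{eq:dphi}) is therefore at most $n^2(q^2-1)-n(1-q)^2$. Finally, $\sum_B|B|^{2-2\sigma}=NA$ and $\sum_B|B|^{1-2\sigma}=ND$, so integration over $t$ gives Eq.~(\ref{eq:rsb}).
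\end{proof}

The first line of Eq.~(\ref{eq:rsb}) is the bound of \cite[Theorem 3]{cbg}.\footnote{The statement in \cite{cbg} specifies only the mean and variance of the $z_a$, but its proof takes them Gaussian. Those two moments alone would not suffice: for $K=m_1=1$, $h=0$ and $z_1=\pm1$, the first line of Eq.~(\ref{eq:rsb}) tends to $-\infty$ as $\beta\to\infty$, whereas $f_{k+1}\geq\log2$.} The second line is strictly negative whenever $\beta>0$, because $w_0>0$ and $q_0=0$. For fixed parameters $q_a$, $m_a$ it does not vanish as $k\to\infty$.

\section{Dyson's Hierarchical Model}\label{sec:dhm}

The ferromagnet is built on the same blocks. Written out level by level, it is given by the following

\begin{defn}
For $J\geq0$, DHM has Hamiltonian
\[
H_{k+1}[\vec S]=-J\sum_B|B|^{-2\sigma}\sum_{i<j\in B}S_iS_j.
\]
\end{defn}

In a uniform field $h\in\mathbb R$, the free energy is
\[
f_{k+1}\equiv\frac1N\log\sum_{\vec S}\exp\Big(-\beta H_{k+1}[\vec S]+h\sum_iS_i\Big).
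\]
A spin has $2^l-1$ partners at level $l$. The sum of its couplings, multiplied by $\beta$, is therefore
\begin{equation}\label{eq:c}
c\equiv\beta J\sum_{l=1}^{k+1}(2^l-1)\,2^{-2l\sigma}=\beta J(A-D)\geq0.
\end{equation}
This count is all we need to prove the main result, Theorem 5 of \cite{cbg}.

\begin{thm}[Non-mean-field bound]\label{thm:nmf}
For every real $m$, and in particular for $-1\leq m\leq1$,
\[
f_{k+1}\geq\log2+\log\cosh(h+cm)-\frac c2m^2\equiv\phi^{\mathrm{NMF}}_{k+1}(m).
\]
\end{thm}

\begin{proof}
Let $\langle\cdot\rangle$ be the average over independent spins, each with probabilities $e^{(h+cm)S_i}/[2\cosh(h+cm)]$, and let $\mu$ be their common mean. Since $\langle S_iS_j\rangle=\mu^2$ for $i\neq j$, Eq.~(\ref{eq:c}) gives $\langle-\beta H_{k+1}\rangle=Nc\mu^2/2$. By Jensen's inequality,
\begin{align*}
f_{k+1}-\log[2\cosh(h+cm)]
&=\frac1N\log\Big\langle\exp\Big(-\beta H_{k+1}[\vec S]-cm\sum_iS_i\Big)\Big\rangle\\
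&\geq\frac c2\mu^2-cm\mu
=\frac c2(\mu-m)^2-\frac c2m^2\geq-\frac c2m^2.\qedhere
\end{align*}
\end{proof}

The MF bound \cite[Theorem 4]{cbg} needs no separate interpolation. The gain of the NMF bound over it, displayed in \cite{cbg} by a plot for one choice of the parameters, holds in general by the following

\begin{thm}[Mean-field bound]\label{thm:mf}
For every real $m$,
\[
f_{k+1}\geq\phi^{\mathrm{NMF}}_{k+1}(m)\geq\log2+\log\cosh(h+\beta JAm)-\frac{\beta J}{2}(Am^2+D)\equiv\phi^{\mathrm{MF}}_{k+1}(m),
\]
and the second inequality is strict if $\beta J>0$.
\end{thm}

\begin{proof}
The arguments of $\log\cosh$ in the two bounds differ by $\beta JDm$, and $|(\log\cosh)'|<1$. Hence
\[
\phi^{\mathrm{NMF}}_{k+1}(m)-\phi^{\mathrm{MF}}_{k+1}(m)\geq-\beta JD|m|+\frac{\beta JD}{2}(m^2+1)=\frac{\beta JD}{2}(1-|m|)^2\geq0.
\]
If $\beta J>0$, the first inequality here is strict for $m\neq0$, and the last one for $m=0$.
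\end{proof}

For $\sigma>1/2$ the sums $A$ and $D$ converge as $k\to\infty$, and the same strict comparison holds for the limiting bounds. Equation (\ref{eq:c}) shows where the gain comes from. The constant $A$ counts $2^l$ partners at level $l$, so it includes each spin among its own partners, and subtracting $D$ removes this self-interaction. Thus $\phi^{\mathrm{NMF}}_{k+1}$ is the Curie-Weiss trial function with the true total coupling of a spin. Accordingly, for $h=0$, $J>0$ and $\sigma>1/2$, the Curie-Weiss condition $c=1$ becomes $\beta J=2^{2\sigma}-3+2^{1-2\sigma}$ as $k\to\infty$. This is the critical point of the NMF bound found in \cite{cbg}.

\section{Conclusions and Outlook}

The NMF bound of \cite{cbg} for DHM follows from a count of the couplings, Jensen's inequality and the completion of a square. The proof uses neither the hierarchy nor the sign of the individual couplings. It applies unchanged to any finite Ising system with pair interactions and a uniform field, provided that the couplings of every spin have the same non-negative sum.

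For the Gaussian HEA, a single interpolation gives the RSB bound together with a correction proportional to $D$, again without correlation inequalities. The literal spin-glass analogue of Theorem \ref{thm:nmf} would be the first line of Eq.~(\ref{eq:rsb}) with $A$ replaced by $A-D$ throughout, including in $Z_0$. That statement is not proved here or in \cite{cbg}, and it would be interesting to know whether it holds.

\end{document}
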